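\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pool}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\topic}[1]{\medskip\noindent\textit{\textbf{#1}}}

\title{One Ranking for Every Budget: Item Cold-Start Handling\\ via Optimal Design without Supermodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collaborative filtering recommender can model a new item by asking $B$ users from a pool of $n$ to rate it. Choosing these users is an $A$-optimal design problem in the dimension $d$ of the model. Anava et al.\ rank the pool by backward greedy elimination and bound the error of every prefix of the ranking, assuming that all information matrices are diagonal. We show that without this assumption their ranking can lose a factor of $\Omega(n/B)$. We then give a deterministic algorithm, running in $O(n^2d\log n)$ operations, whose ranking is within a factor $\frac32\cdot\frac{B+2d}{B-d+1}$ of optimal for every pool and all $B\ge d$ at once. This profile is tight up to a constant. For large budgets we remove the constant loss as well: a second, randomized algorithm matches the best ranking of the given pool up to a factor $1+O\big(\frac dB\log\frac Bd+\sqrt{(\log B)/B}\big)$ in expected error.
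\end{abstract}

\section{Introduction}

Many online services decide what to show their users by collaborative filtering (CF), which learns from past ratings alone. Such a system knows nothing about an item that nobody has rated. This is the item \emph{cold-start} problem.

Anava et al.~\cite{anava} proposed to handle it by buying a few ratings. A publisher picks $B$ users from a pool, collects their ratings of the new item, and predicts the ratings of everybody else. To pick the users, their algorithm starts from the whole pool and repeatedly deletes the least useful one. The order of the deletions does not depend on $B$. The algorithm therefore \emph{ranks} the pool, and their main theorem applies to every prefix of the ranking. A publisher who holds such a ranking can cut the campaign short, or extend it, and keep the guarantee.

That theorem assumes that the information matrix of every subset of users is diagonal, which places each user on a coordinate axis. Later guarantees for general vectors either treat one budget at a time, or depend on the pool size or on the magnitudes of the vectors. In this work we remove the assumption and keep the single ranking.

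The rest of this section states the results informally and reviews earlier work. Section~\ref{sec:pre} defines the problem. Section~\ref{sec:alg} contains the algorithms and their analysis, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:conc} concludes.

\subsection{Informal Statement of Results}

The expected mean squared error (MSE) consists of rating noise, which no selection affects, and an estimation error. As in~\cite{anava}, all ratios refer to the estimation error alone. The main theorem of~\cite{anava} gives the ratio $(e^t-1)/t$ for diagonal instances, where $t$ is determined by the steepness of the objective.

Our contributions, which hold for arbitrary user vectors and noise variances, are the following. (1) We compute one ranking whose ratio is at most $\frac32\cdot\frac{B+2d}{B-d+1}$ at every budget $B\ge d$ (Theorem~\ref{thm:main}). To our knowledge, the best previous bound for a ranking that does not depend on the vectors is $\frac{n-d+1}{B-d+1}$. (2) We sample a ranking that is within $1+\eps$ of the \emph{best possible ranking} of the given pool, in expectation, over all budgets $B=\Omega\big((d/\eps+1/\eps^2)\log(1/\eps)\big)$ (Theorem~\ref{thm:best}). (3) We show that plain backward greedy has ratio $\Omega(n/B)$, that a ratio tending to $1$ is impossible for rankings, and that the bound in (1) has the right order (Proposition~\ref{prop:lower}).

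The improvement concerns rankings of general pools. For a single budget known in advance, the methods surveyed below give smaller ratios. On diagonal instances of small steepness, so does the bound of~\cite{anava}.

\subsection{Related Work}

\topic{Greedy rankings.}
The objective is not supermodular in general~\cite{biswas,chamon}. Backward greedy has ratio at most $\frac{n-d+1}{B-d+1}$~\cite{dehoog,avron}, also with regularization~\cite{li}. Lemma~\ref{lem:delete} refines the averaging argument of these papers. Forward greedy has data-dependent guarantees when a prior precision matrix $\Lambda$ is present~\cite{bian,chamon}. The closest of these to our work is due to Mussmann~\cite{mussmann}, who proves the ratio $\frac e{e-1}+\max_v v^\top\Lambda^{-1}v$ and shows that the second term is needed up to a constant. That term diverges as the prior vanishes. Like Mussmann, we work with the reciprocal of the error and its tangent inequality.

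\topic{Design for one budget.}
Rounding a convex relaxation gives ratio $1+\eps$ for $B=\Omega(d/\eps^2)$~\cite{allenzhu}, for $B=\Omega(d/\eps+\eps^{-2}\log(1/\eps))$~\cite{nst}, and for $B=\Omega(d/\eps)$~\cite{lauzhou}. Nikolov, Singh and Tantipongpipat~\cite{nst} also obtain ratio $d$ for $B=d$, and show an integrality gap of $\frac B{B-d+1}$. The sets returned for different budgets need not be nested. Lemma~\ref{lem:round} rounds all budgets together, at the threshold of~\cite{nst} up to a factor $\log(1/\eps)$. It borrows the idea of tilting probabilities by a determinant from~\cite{nst,dlm}, and that of counting samples by the growth of a determinant from online row sampling~\cite{cmp}. Local search for design was analyzed in~\cite{madan,lauzhou}. Our search uses the same kind of gradient certificate, applied to a modified objective in the spirit of non-oblivious local search~\cite{filmus}.

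\topic{Incremental maximization.}
Orderings that are good for every cardinality have been studied for abstract set functions. For accountable functions, the ratio $2.618$ is attainable~\cite{bernstein} and $2.246$ is a lower bound~\cite{disser}. For submodular functions, $1.373$ is attainable~\cite{bienkowski}. Our objective belongs to neither class. We take from~\cite{bernstein} the plan of concatenating good sets of growing size and ordering each by deletions. Applied to the single-budget algorithms above, that plan can be expected to give some constant factor. The constant $3/2$ additionally uses concavity, and Theorem~\ref{thm:best} uses a different method.

\section{Preliminaries and Model}\label{sec:pre}

\subsection{The Latent Factor Model}

We use the model of~\cite{anava}. User $u$ gives the new item $i$ the rating
\[
r_{ui}=\mu+b_u+b_i+Q_i^\top P_u+\eps_{ui}.
\]
The mean $\mu$, the user bias $b_u$ and the user vector $P_u\in\R^k$ are known. The item parameters $(b_i,Q_i)\in\R^d$, where $d=k+1$, are unknown. The noise terms are independent, with mean zero and known variances $\sigma_u^2>0$. We write $P'_u=(1,P_u)$ and $v_u=P'_u/\sigma_u$.

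\subsection{Problem Definition}

We are given a pool $\Pool$ of $n$ users whose vectors span $\R^d$, and a disjoint audience $\mathcal U$. For $S\subseteq\Pool$, let $\MSE(S)$ be the mean squared error over $\mathcal U$ of the predictions obtained from the ratings of $S$. Let $S_B^*$ minimize $\E[\MSE(S)]$ among sets of size $B$.

A \emph{ranking} is an ordering of $\Pool$, and $S_B$ denotes its first $B$ users. We seek a ranking in which $S_B$ competes with $S_B^*$ for all $d\le B\le n$. Running times count operations on real numbers.

\section{Algorithms and Analysis}\label{sec:alg}

\subsection{Least Squares Estimation}

For $x\in\R_+^{\Pool}$ let $M_x=\sum_ux_uv_uv_u^\top$, and identify sets with their indicator vectors. We call $S$ \emph{spanning} if $M_S\succ0$. In that case the generalized least squares estimator of $(b_i,Q_i)$ is unbiased, has covariance $M_S^{-1}$, and is independent of the audience's noise. Hence, as in~\cite{anava},
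\[
\E[\MSE(S)]=\bar\sigma^2+\tr(WM_S^{-1}),\qquad
W=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}P'_uP_u'^\top,\qquad
\bar\sigma^2=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\sigma_u^2 .
\]
Define the \emph{error} $f(M)=\tr(WM^{-1})$ and the \emph{precision} $g(M)=1/f(M)$, with $f=\infty$ and $g=0$ on singular matrices. We abbreviate $f(M_x)$ to $f(x)$, and likewise for $g$. The \emph{ratio} of a ranking at $B$ is $f(S_B)/f(S_B^*)$. For a random ranking it is $\E f(S_B)/f(S_B^*)$.

For $M\succ0$ and $N\succeq0$ we have
\begin{equation}\label{eq:tangent}
g(N)\le g(M)^2\,\tr(M^{-1}WM^{-1}N),
\end{equation}
with equality at $N=M$. For $N\succ0$ this is the Cauchy--Schwarz inequality for $N^{-1/2}W^{1/2}$ and $N^{1/2}M^{-1}W^{1/2}$, and otherwise it is trivial. It follows that $g$ is monotone and concave on positive semidefinite matrices, and that $f$ is convex.

For a spanning set $S$ let $\ell_u(S)=v_u^\top M_S^{-1}v_u$, so that $\sum_{u\in S}\ell_u(S)=d$. We use the rank-one identities
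\begin{equation}\label{eq:rankone}
\det(M_S\pm v_uv_u^\top)=(1\pm\ell_u)\det M_S,\qquad
f(M_S\pm v_uv_u^\top)=f(S)\mp\frac{v_u^\top M_S^{-1}WM_S^{-1}v_u}{1\pm\ell_u},
\end{equation}
the second of which requires $1\pm\ell_u>0$.

\subsection{The Optimal Design Approach}

We treat two cases: (1) a deterministic ranking for all budgets; and (2) a random ranking that approaches the best one when the budgets are large.

\subsubsection{A Deterministic Ranking for All Budgets}

Backward greedy can discard a user who is redundant in the full pool and essential in a small set. We therefore find a few good sets first, called \emph{anchors}, and protect them during the elimination. For a price $p\in(0,\infty]$ per user, let
\[
\Psi_p(S)=g(S)/p+\ln\det M_S-|S|,
\]
with $\Psi_p(S)=-\infty$ if $S$ is not spanning. Fix the tolerance $\eta=1/100$.

\begin{algorithm}[ht]
\caption{Anchor Search at price $p$}\label{alg:anchor}
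\begin{algorithmic}[1]
\STATE Initialize $S=\Pool$.
\WHILE{adding or deleting one user increases $\Psi_p(S)$ by more than $\eta$}
\STATE Make such a move.
\ENDWHILE
\STATE Return $S$.
\end{algorithmic}
\end{algorithm}

The family $\mathcal T$ of anchors consists of $\Pool$ and the outputs of Algorithm~\ref{alg:anchor} at the prices $g(\Pool)e^{-\eta r}$, for $r=0,1,\dots,\lceil\eta^{-1}\ln(n/\eta)\rceil$.

\begin{lem}\label{lem:anchor}
The family $\mathcal T$ can be computed in $O(n^2d\log n)$ operations. If $\alpha,\beta\ge0$ satisfy $g(T)\le\alpha+\beta|T|$ for all $T\in\mathcal T$, then every $O\subseteq\Pool$ satisfies
\[
g(O)\le1.04\,\big(\alpha+\beta(|O|+2d)\big).
\]
\end{lem}

In words, plot precision against size. A line that passes above the $O(\log n)$ anchors nearly passes above all subsets, once it is shifted by $2d$. The determinant in $\Psi_p$ is what makes this true. By~\eqref{eq:rankone}, a large $\ell_u$ hides the value of user $u$ from a single move, and the term $\ln(1+\ell_u)$ compensates for it. The proof appears in Appendix~\ref{app:anchor}.

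The next lemma, proved in Appendix~\ref{app:delete}, controls a deletion made while a set $K$ is protected.

\begin{lem}\label{lem:delete}
Let $K\subset S$, where $S$ is spanning and $m=|S\setminus K|-d+1\ge2$. Then some $u\in S\setminus K$ satisfies
\[
\frac{g(S\setminus\{u\})-g(K)}{m-1}\ge\frac{g(S)-g(K)}{m}.
\]
\end{lem}

Algorithm~\ref{alg:layer} arranges the anchors in layers, and runs backward greedy on one layer at a time.

\begin{algorithm}[ht]
\caption{Layered Backward Greedy Selection}\label{alg:layer}
\begin{algorithmic}[1]
\STATE Compute $\mathcal T$. Initialize $J=0$, $g_0=0$ and $K_0=\emptyset$.
\WHILE{$g_J<g(\Pool)$}
\STATE Increase $J$ by one, and choose $T_J\in\mathcal T$ maximizing $(g(T)-g_{J-1})/|T|$.
\STATE Set $g_J=g(T_J)$ and $K_J=K_{J-1}\cup T_J$.
\ENDWHILE
\STATE Set $S=\Pool$, and delete the users outside $K_J$ in any order.
\FOR{$j=J$ down to $1$}
\STATE While $S\ne K_{j-1}$, delete a user $u\in S\setminus K_{j-1}$ maximizing $g(S\setminus\{u\})$.
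\ENDFOR
\STATE Return the users in reverse order of deletion.
\end{algorithmic}
\end{algorithm}

Since $\Pool\in\mathcal T$, the values $g_j$ increase strictly, and so $J\le|\mathcal T|$. For $1\le j\le J$ define
\[
s_j=|T_j|,\qquad t_j=s_1+\dots+s_j,\qquad
\beta_j=\frac{g_j-g_{j-1}}{s_j},\qquad L_j(t)=g_{j-1}+\beta_jt,
\]
and let $t_0=0$. The choice of $T_j$ means that
\begin{equation}\label{eq:above}
g(T)\le L_j(|T|)\quad\text{for all }T\in\mathcal T.
\end{equation}
Let $H(t)=\min\{g(\Pool),L_1(t),\dots,L_J(t)\}$. Let $\Gamma$ be the piecewise linear function through the points $(t_j,g_j)$, $0\le j\le J$, extended as a constant beyond $t_J$. The function $H$ will bound the optimum from above, and $\Gamma$ will bound the algorithm from below. Appendix~\ref{app:polygon} compares them.

\begin{lem}\label{lem:polygon}
For all $t\ge0$, we have $\Gamma(t)\ge\frac7{10}H(t)$.
\end{lem}

We can now state the main theorem.

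\begin{thm}\label{thm:main}
For every pool, Algorithm~\ref{alg:layer} uses $O(n^2d\log n)$ operations and returns a ranking such that, for all $d\le B\le n$ simultaneously,
\[
\E[\MSE(S_B)]\le\bar\sigma^2+\frac32\cdot\frac{B+2d}{B-d+1}\Big(\E[\MSE(S_B^*)]-\bar\sigma^2\Big).
\]
\end{thm}

The statement has the form of the main theorem of~\cite{anava}, and it also covers their extension to unequal variances. There is no diagonality assumption, and the factor depends only on $B$ and $d$. The running time is within a logarithmic factor of plain backward greedy implemented with rank-one updates.

\begin{proof}
Fix $B$ and let $m=B-d+1$. We first show that
\begin{equation}\label{eq:lower}
g(S_B)\ge\Gamma(m).
\end{equation}
If $B\ge|K_J|$, then $g(S_B)\ge g_J\ge\Gamma(m)$. Otherwise choose $j$ with $|K_{j-1}|\le B<|K_j|$, and put $r=B-|K_{j-1}|$. Then $K_{j-1}\subseteq S_B$ and $m\le t_{j-1}+r-d+1$.

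If $r<d$, monotonicity gives $g(S_B)\ge g_{j-1}=\Gamma(t_{j-1})\ge\Gamma(m)$. If $r\ge d$, apply Lemma~\ref{lem:delete} with $K=K_{j-1}$ to each deletion between $K_j$ and $S_B$. The lemma keeps the precision positive, so all these sets are spanning. We obtain
\[
g(S_B)\ge(1-\lambda)g(K_{j-1})+\lambda g(K_j),\qquad
\lambda=\frac{r-d+1}{|K_j\setminus K_{j-1}|-d+1}\in\Big[\frac{r-d+1}{s_j},\,1\Big].
\]
Since $g(K_{j-1})\ge g_{j-1}$ and $g(K_j)\ge g_j$, this gives
\[
g(S_B)\ge g_{j-1}+\beta_j(r-d+1)=\Gamma(t_{j-1}+r-d+1)\ge\Gamma(m),
\]
and \eqref{eq:lower} follows.

We turn to the optimum. By~\eqref{eq:above}, Lemma~\ref{lem:anchor} applies to every line $L_j$. Hence $g(S_B^*)\le1.04\,H(B+2d)$. The function $H$ is concave with $H(0)=0$, so Lemma~\ref{lem:polygon} yields
\[
g(S_B)\ge\frac7{10}H(m)\ge\frac7{10}\cdot\frac m{B+2d}\,H(B+2d)\ge\frac23\cdot\frac m{B+2d}\,g(S_B^*).
\]
Taking reciprocals proves the bound.

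A deletion costs $O(nd)$ operations, by the updates described in Appendix~\ref{app:anchor}. The last $d$ deletions are arbitrary. The computation of $\mathcal T$ therefore dominates the running time.
\end{proof}

\subsubsection{Approaching the Best Ranking}

Some pools have a ranking that is optimal at every budget, and others do not (Section~\ref{sec:lower}). We now compete with the best ranking of the pool at hand.

A \emph{fractional ranking} is a sequence $q^1\le q^2\le\dots\le q^n$ in $[0,1]^{\Pool}$ with $\sum_uq_u^B=B$. For example, any random ranking defines one by $q_u^B=\Pr[u\in S_B]$. Let
\[
\delta_B=\frac{2d+d\log_2(1+2B/d)+2\log_2B+2\sqrt{B\ln B}}{B}.
\]
We have $\delta_B\ge1$ for $B\le3$, and $\delta_B$ decreases for $B\ge3$. Thus the vectors $x^t$ in Algorithm~\ref{alg:round} are nondecreasing in $t$, and their entries are smaller than $1$.

\begin{algorithm}[ht]
\caption{Rounding a Fractional Ranking $q$}\label{alg:round}
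\begin{algorithmic}[1]
\STATE Let $V$ be the output of Algorithm~\ref{alg:anchor} at price $\infty$. Initialize the list $S$ to $V$.
\STATE Set $x^0=0$ and $x^t=\max\{0,1-\delta_t\}\,q^t$ for $1\le t\le n$.
\FOR{$t=1$ to $n$}
\FOR{each $u\notin S$, in a fixed order}
\STATE Set $h=(x_u^t-x_u^{t-1})/(1-x_u^{t-1})$ and $\ell=\ell_u(S)$.
\STATE Append $u$ to $S$ with probability $\pi=h(1+\ell)/(1+h\ell)$.
\ENDFOR
\ENDFOR
\STATE Append the remaining users and return the list.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:round}
For every $B$ with $\delta_B\le1/2$ and $M_{q^B}\succ0$, the ranking returned by Algorithm~\ref{alg:round} satisfies
\[
\E\big[M_{S_B}^{-1}\big]\preceq(1+4\delta_B)\,M_{q^B}^{-1}.
\]
\end{lem}

Plain randomized rounding would accept with probability $h$, and would lose through the convexity of the inverse. Raising $h$ to $\pi$ cancels this loss for all later budgets at once, because the current value of $\ell_u$ bounds all later ones. The additional acceptances are few, since they are paid for by the growth of $\det M_S$. The proof appears in Appendix~\ref{app:round}.

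\begin{thm}\label{thm:best}
Let $\mathcal B$ be any nonempty set of budgets $B\le n$ with $\delta_B\le1/2$. Let $\rho^*$ be the least number such that some ranking of the pool, deterministic or random, has ratio at most $\rho^*$ at all $B\in\mathcal B$. In polynomial time one can sample a ranking such that, for all $B\in\mathcal B$,
\[
\E[\MSE(S_B)]\le\bar\sigma^2+(1+5\delta_B)^2\rho^*\Big(\E[\MSE(S_B^*)]-\bar\sigma^2\Big).
\]
The expectation on the left is over both the noise and the ranking.
\end{thm}

For $\eps\le1/2$, the factor $(1+5\delta_B)^2$ is at most $1+\eps$ once $B=\Omega\big((d/\eps+1/\eps^2)\log(1/\eps)\big)$. It depends neither on $n$ nor on the number of budgets. The single-budget problem is the case $|\mathcal B|=1$, where $\rho^*=1$.

\begin{proof}
Let $F_B$ be the minimum of $f(x)$ over $x\in[0,1]^{\Pool}$ with $\sum_ux_u=B$. A minimizer extends to a fractional ranking by linear interpolation from $0$ to $x$ and from $x$ to $\mathbf 1$. Lemma~\ref{lem:round} therefore gives
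\[
F_B\le f(S_B^*)\le(1+4\delta_B)F_B.
\]
Compute an upper estimate of $F_B$ within a factor $1+1/n$, and let $\tau_B$ be this estimate times $1+4\delta_B$. The condition $\delta_B\le1/2$ implies $B\ge4$ and $B\delta_B\ge6$, so that $(1+1/n)(1+4\delta_B)\le1+5\delta_B$. Hence
\[
f(S_B^*)\le\tau_B\le(1+5\delta_B)f(S_B^*).
\]
Next, maximize the concave function $\min_{B\in\mathcal B}\tau_B\,g(q^B)$ over fractional rankings, within a factor $1+1/n$. By convexity of $f$, the inclusion probabilities of the best ranking satisfy $f(q^B)\le\rho^*\tau_B$ on $\mathcal B$. The computed solution thus satisfies $f(q^B)\le(1+1/n)\rho^*\tau_B$. Rounding it with Algorithm~\ref{alg:round} gives
\[
\E f(S_B)\le(1+5\delta_B)\rho^*\tau_B\le(1+5\delta_B)^2\rho^*f(S_B^*).
\]

It remains to solve the two programs, both of which maximize a concave function built from $g$ over an explicit polytope. Mixing in the uniform solution with weight $1/(4n)$ retains a fraction $1-1/(4n)$ of the value, so we may require all coordinates to be at least $1/(4n^2)$. Since $\sum_ux_u\,\partial_ug(x)=g(x)\le g(\Pool)$, the partial derivatives of $g$ then lie in $[0,4n^2g(\Pool)]$. Also, the uniform solution has precision at least $g(\Pool)/n$, and $1\le\tau_Bg(\Pool)=O(n)$. The projected subgradient method therefore reaches the required accuracy in polynomially many steps.
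\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now examine the backward greedy baseline, and the limits that apply to all rankings. None of these bounds uses a complexity assumption.

\begin{prop}\label{prop:lower}
\begin{enumerate}
\item[(a)] For $d=2$ and all $n>B\ge2$, there is a pool on which plain backward greedy has ratio at least $(n-2)/(5B)$.
\item[(b)] For $d=2$ and every multiple $N\ge1000$ of $10$, there is a pool on which every ranking, even a random one, has ratio above $1.03$ at budget $N/10+1$ or at budget $N+1$.
\item[(c)] Let $B\ge d\ge2$, $B'=B+\lfloor d/2\rfloor$ and $C\ge8$. There is a pool on which every deterministic ranking has ratio at least $\frac d{C(B-d+1)}$ at $B$, or at least $C/2$ at $B'$.
\end{enumerate}
\end{prop}

By (a), the algorithm of~\cite{anava} has to be changed if Theorem~\ref{thm:main} is to hold. By (b), the factor $\rho^*$ in Theorem~\ref{thm:best} cannot be dropped. For (c), note that the bound of Theorem~\ref{thm:main} at $B'$ is below $11$. Taking $C=22$, any ranking that meets this bound at $B'$ has ratio at least $\max\{1,\frac d{22(B-d+1)}\}$ at $B$ on the given pool. This is within an absolute constant of our bound at $B$. The proof appears in Appendix~\ref{app:lower}.

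\section{Conclusions and Future Work}\label{sec:conc}

We asked whether one ranking of the users can serve every budget when their vectors are arbitrary. Backward greedy achieves this once a few anchor sets are protected. For large budgets, a randomized rounding comes arbitrarily close to the best ranking of the given pool.

Two questions remain. The first is the exact worst-case ratio of the best ranking as $B/d$ grows, which we have only placed between $1.03$ and $3/2$. The second is whether the loss in Theorem~\ref{thm:best} can be reduced to $1+O(d/B)$, and attained deterministically.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}

Both $g$ and the determinant are monotone, so $\Psi_p(S)\le\Psi_p(\Pool)+n$ for every $S$. Each search thus makes at most $n/\eta$ moves. By~\eqref{eq:rankone}, the effect of every move is determined by $f(S)$ and the numbers $\ell_u(S)$ and $v_u^\top M_S^{-1}WM_S^{-1}v_u$. These cost $O(nd^2)$ operations initially. A move changes $M_S^{-1}$ by a rank-one matrix, so they can all be updated in $O(nd)$ operations. There are $O(\log n)$ prices, which gives the running time.

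Let $T$ be the output at a finite price $p$. Put $\ell_u=\ell_u(T)$ and $a_u=g(T)^2v_u^\top M_T^{-1}WM_T^{-1}v_u\ge0$. By~\eqref{eq:tangent},
\begin{equation}\label{eq:cert}
g(T)=\sum_{u\in T}a_u,\qquad g(O)\le\sum_{u\in O}a_u\quad\text{for all }O.
\end{equation}

Let $u\notin T$. By~\eqref{eq:rankone}, adding $u$ raises $g$ by $\frac{g(T\cup\{u\})}{g(T)}\cdot\frac{a_u}{1+\ell_u}\ge\frac{a_u}{1+\ell_u}$. With $z=1+\ell_u$, the stopping rule gives $a_u/(pz)+\ln z-1\le\eta$. The function $z(1+\eta-\ln z)$ is maximized at $z=e^\eta$, so
\[
a_u\le pz(1+\eta-\ln z)\le pe^\eta .
\]

Let $u\in T$ with $z=1-\ell_u>0$. In the same way, deleting $u$ lowers $g$ by at most $a_u/z$, so $-a_u/(pz)+\ln z+1\le\eta$. Using $z\ln z\ge z-1$, we get
\[
a_u\ge pz(1-\eta+\ln z)\ge p(1-\eta-2\ell_u).
\]
The final bound also holds when $\ell_u=1$, since it is then negative.

Substituting both bounds in~\eqref{eq:cert} gives
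\begin{align}
g(O)-pe^\eta|O|&\le\sum_{u\in T}\max\{0,a_u-pe^\eta\}
=g(T)-\sum_{u\in T}\min\{a_u,pe^\eta\}\notag\\
&\le g(T)-p(1-\eta)|T|+2pd.\label{eq:price}
\end{align}

Now take $\alpha,\beta$ as in the lemma. If $\beta\ge(1-\eta)g(\Pool)$, the claim follows from $g(O)\le g(\Pool)$. If $\beta\le\eta g(\Pool)/n$, then $\Pool\in\mathcal T$ forces $\alpha\ge(1-\eta)g(\Pool)$, and the claim follows again. Otherwise one of the prices satisfies $\beta\le(1-\eta)p\le e^\eta\beta$. For its anchor, \eqref{eq:price} gives
\[
g(O)\le\alpha+pe^\eta(|O|+2d)\le\alpha+\frac{e^{2\eta}}{1-\eta}\,\beta(|O|+2d).
\]
Finally, $e^{2\eta}/(1-\eta)<1.04$. \qed

\subsection{Proof of Lemma~\ref{lem:delete}}\label{app:delete}

Let $D=S\setminus K$ and $M=M_S$. Let $\mu_1,\dots,\mu_d\in[0,1]$ be the eigenvalues of $M^{-1/2}M_DM^{-1/2}$, with orthonormal eigenvectors $z_j$. Put $c_j=z_j^\top M^{-1/2}WM^{-1/2}z_j\ge0$. Then $f(S)=\sum_jc_j$ and
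\[
\sum_{u\in D}v_u^\top M^{-1}WM^{-1}v_u=\sum_jc_j\mu_j.
\]
Moreover, for every $j$,
\[
\sum_{u\in D}(1-\ell_u(S))=|D|-\sum_{j'}\mu_{j'}\ge m-\mu_j>0 .
\]
Average~\eqref{eq:rankone} over the users $u\in D$ with $\ell_u(S)<1$, with weights proportional to $1-\ell_u(S)$. One of these users satisfies
\[
f(S\setminus\{u\})\le\sum_jc_j+\sum_j\frac{c_j\mu_j}{m-\mu_j}
=\sum_j\frac{c_j}{1-\mu_j/m}=f\Big(M-\frac1mM_D\Big).
\]
The last matrix equals $(1-\frac1m)M_S+\frac1mM_K$. By concavity, $g(S\setminus\{u\})\ge(1-\frac1m)g(S)+\frac1mg(K)$, which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:polygon}}\label{app:polygon}

Let $c=3/10$, $\Delta_j=g_j-g_{j-1}$ and $w_j=\beta_jt_{j-1}$. On $[t_{j-1},t_j]$ we have $\Gamma=L_j-w_j$. By~\eqref{eq:above},
\[
\beta_{j+1}<\frac{g_{j+1}-g_{j-1}}{s_{j+1}}\le\beta_j .
\]
The slopes thus decrease, and $w_j+\Delta_j=\beta_jt_j\le g_j$.

For $1\le j<J$ put $\theta=\beta_{j+1}/\beta_j\in(0,1)$. The lines $L_j$ and $L_{j+1}$ cross at a point $\xi_j$, where their common value is
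\[
Y_j=g_j+\frac{\theta}{1-\theta}\Delta_j .
\]
By~\eqref{eq:above}, $L_j(s_{j+1})\ge g_{j+1}=L_{j+1}(s_{j+1})$. Hence $\xi_j\le s_{j+1}$ and $Y_j\le g_{j+1}$.

We claim that $w_j\le cg_j$ implies $w_{j+1}\le cY_j$. Since $w_1=0$ and $Y_j\le g_{j+1}$, both inequalities then hold for all $j$ by induction. Let $z=\sqrt{\Delta_j/g_j}$. We have
\[
w_j+\Delta_j\le g_j\min\{c+z^2,1\}\le cg_j(1+z)^2 .
\]
Indeed, $c+z^2\le c(1+z)^2$ for $z\le6/7$, and $1\le c(1+z)^2$ for $z\ge6/7$. By Cauchy--Schwarz,
\[
w_{j+1}=\theta(w_j+\Delta_j)\le c\theta\big(\sqrt{g_j}+\sqrt{\Delta_j}\big)^2
\le c\theta\Big(\frac{g_j}\theta+\frac{\Delta_j}{1-\theta}\Big)=cY_j,
\]
as claimed.

For $t\le t_1$ and for $t\ge t_J$ we have $\Gamma(t)\ge H(t)$. Let $t\in[t_j,t_{j+1}]$ with $1\le j<J$. If $t\ge\xi_j$, then $w_{j+1}\le cY_j\le cL_{j+1}(t)$, and so $\Gamma(t)\ge(1-c)L_{j+1}(t)$. If $t<\xi_j$, consider the affine function $L_{j+1}-w_{j+1}-(1-c)L_j$. Its value at $\xi_j$ is $cY_j-w_{j+1}\ge0$. Its value at $t_j$ is $g_j-(1-c)(g_j+w_j)\ge c^2g_j\ge0$. It is therefore nonnegative at $t$, which means $\Gamma(t)\ge(1-c)L_j(t)$. In both cases $\Gamma(t)\ge(1-c)H(t)$. \qed

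\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

At price $\infty$, the stopping rule gives $\ell_u(V)\le e^{1+\eta}-1<2$ for $u\notin V$, and $\ell_u(V)\ge1-e^{\eta-1}>1/2$ for $u\in V$. In particular $|V|\le2d\le B$, so $V\subseteq S_B$. Let $A$ be the set of users listed by the end of round $t=B$.

\topic{The error of $A$.}
We show that
\begin{equation}\label{eq:lossless}
\E[M_A^{-1}]\preceq M_{x^B}^{-1}.
\end{equation}
During the first $B$ rounds, set $y_u=1$ for $u\in S$. For $u\notin S$ set $y_u=(x_u^B-x_u^r)/(1-x_u^r)$, where $r$ is the last round in which $u$ was considered, and initially $r=0$. At the start $y\ge x^B$, and at the end $y$ is the indicator of $A$. It suffices to show that no step increases $M_y^{-1}$ in conditional expectation.

Consider the step for $u$ in round $t\le B$. Let $y'_u$ and $N$ be the values that $y_u$ and $M_y$ take if $u$ is rejected, and let $z=\sqrt{1-y'_u}\,v_u$. Before the step we have $1-y_u=(1-h)(1-y'_u)$, and hence $M_y=N+hzz^\top$. If $u$ is accepted, $M_y$ becomes $N+zz^\top$. Since $N\succeq M_S$, the number $\lambda=z^\top N^{-1}z$ is at most $\ell$. With $G=N^{-1}zz^\top N^{-1}$, the inverse before the step and its expectation after the step are, respectively,
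\[
N^{-1}-\frac h{1+h\lambda}\,G\qquad\text{and}\qquad N^{-1}-\frac\pi{1+\lambda}\,G .
\]
The expression $h(1+\lambda)/(1+h\lambda)$ is nondecreasing in $\lambda$, so it is at most $\pi$. This proves~\eqref{eq:lossless}.

\topic{The size of $A$.}
Implement each step with two independent coins, whose success probabilities are $h$ and $h\ell/(1+h\ell)$. Accept if either succeeds, which has probability $\pi$. Call an acceptance \emph{extra} if the first coin fails.

The probabilities $h$ are deterministic, so all the first coins can be tossed in advance. Let $X$ be the number of users with a successful first coin in rounds $1,\dots,B$. User $u$ is counted with probability $x_u^B$, independently of the others. Thus $\E X=(1-\delta_B)B$. For $a=2\sqrt{B\ln B}$ we have $\E X+a\le B$, and Bernstein's inequality gives
\begin{equation}\label{eq:base}
\Pr[X\ge\E X+a]\le\exp\Big(-\frac{a^2}{2(\E X+a/3)}\Big)\le B^{-2}.
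\end{equation}

Let $Z$ count the extra acceptances so far, with each coin revealed only at its own step. An extra acceptance has conditional probability $\pi'\le h\ell\le\pi\ell$. A step therefore multiplies $2^Z/\det M_S$, in expectation, by
\[
1-\pi+\frac{\pi+\pi'}{1+\ell}\le1 .
\]
Stop when $|S|=B$ or when round $B$ ends, whichever comes first. At that time $\tr(M_V^{-1}M_S)\le d+2B$, so the AM--GM inequality gives $\det M_S\le(1+2B/d)^d\det M_V$. By optional stopping, $\E\,2^Z\le(1+2B/d)^d$ at that time. Markov's inequality gives
\begin{equation}\label{eq:extra}
\Pr\big[Z\ge d\log_2(1+2B/d)+2\log_2B\big]\le B^{-2}.
\end{equation}
If neither event in~\eqref{eq:base} and~\eqref{eq:extra} occurs, then $|S|\le2d+X+Z<B$ at the stopping time, by the definition of $\delta_B$. Round $B$ has then been completed, and $A\subseteq S_B$.

\topic{Combining the bounds.}
On the remaining event, which has probability at most $2B^{-2}$, we use $M_{S_B}\succeq M_V$. Since $v_uv_u^\top\preceq2M_V$ for $u\notin V$, we have $M_{x^B}\preceq(1+2B)M_V$. Therefore
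\[
\E[M_{S_B}^{-1}]\preceq\E[M_A^{-1}]+\frac2{B^2}M_V^{-1}
\preceq\Big(1+\frac6B\Big)M_{x^B}^{-1}=\frac{1+6/B}{1-\delta_B}\,M_{q^B}^{-1}.
\]
As $6/B\le\delta_B\le1/2$, the last factor is at most $1+4\delta_B$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

All three examples take $W=cc^\top$ for a vector $c$. For spanning $S$ we then have
\begin{equation}\label{eq:var}
g(S)=\min\Big\{\sum_{u\in S}(v_u^\top y)^2:\ c^\top y=1\Big\}.
\end{equation}
Any such instance with nonzero vectors arises in the model of Section~\ref{sec:pre}. Change the basis so that $c$ and all $v_u$ have nonzero first coordinates, and flip signs to make these positive. Let $1/\sigma_u$ be the first coordinate of $v_u$, and let the audience vector be proportional to $c$. None of this changes any ratio. In (a) and (b) we take $c=(1,0)$ and write $y=(1,-\nu)$.

\topic{Part (a).}
The pool consists of $(0,1)$, $(1,2)$ and $n-2$ copies of $(1,1)/\sqrt{n-2}$. For the whole pool, the sum in~\eqref{eq:var} is $\nu^2+(1-2\nu)^2+(1-\nu)^2$, which is minimized at $\nu=1/2$. Deleting $(1,2)$ leaves the minimum unchanged, and every other deletion lowers it. So $(1,2)$ is deleted first. Any $B$ of the remaining users have precision at most $B/(n-2)$, as $\nu=0$ shows. However, $(0,1)$ and $(1,2)$ together have precision $1/5$.

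\topic{Part (b).}
The pool consists of $(0,\sqrt N)$, $N$ copies of $\sqrt5\,(1,2)$, and $N$ copies of $(1,1)$. Let $B_1=N/10+1$ and $B_2=N+1$. The first user with $N/10$ copies of $\sqrt5\,(1,2)$ has precision $N/6$. The first user with $N$ copies of $(1,1)$ has precision $N/2$.

Let $zN$ be the expected number of copies of $\sqrt5\,(1,2)$ in $S_{B_1}$. If $z\le0.07$, then $\nu=0.3$ gives
\[
\E g(S_{B_1})\le0.09N+0.49B_1+0.31zN\le0.1612N.
\]
If $z\ge0.07$, then $\nu=0.5$ gives
\[
\E g(S_{B_2})\le(N+B_2-zN)/4\le0.4828N.
\]
Since $\E f\ge1/\E g$, the ratio exceeds $1.03$ in both cases.

\topic{Part (c).}
Let $m=B-d+1$ and $m'=B'-d+1>d/2$. Let $c=\mathbf1/d$, and let $R\to\infty$ with all other parameters fixed. The pool consists of the unit vectors $e_1,\dots,e_d$, the vectors $z_j=R^d(e_j-e_d)$ for $1\le j<d$, and $m'$ copies of
\[
w=\sqrt C\,e_d+\sum_{j<d}R^j(e_j-e_d).
\]
The unit vectors show that $g(S_B^*)\ge d$. Next take all the $z_j$ and all copies of $w$. The value at $y=\mathbf1$ is $Cm'$, so the minimizer in~\eqref{eq:var} has $y_j-y_d=O(R^{-d})$ for all $j$. Hence $w^\top y\to\sqrt C$, and $g(S_{B'}^*)\ge Cm'-o(1)$.

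Let $S$ be a spanning set that misses some $z_j$. Let $I=\{j:z_j\in S\}$, and let $j^*$ be the largest missing index. Take any $A\subseteq\{1,\dots,d\}$ containing $I\cup\{j^*,d\}$, and start from $y=(d/|A|)\mathbf1_A$. Changing $y_{j^*}$ by $O(1/R)$ makes $w^\top y=0$, keeps $z_j^\top y=0$ for $j\in I$, and gives $c^\top y=1+o(1)$. Thus
\begin{equation}\label{eq:missing}
g(S)\le(d/|A|)^2\,\big|\{j\in A:e_j\in S\}\big|+o(1).
\end{equation}

Consider any ranking. We may assume that $S_B$ is spanning, since otherwise its ratio is infinite. If $S_{B'}$ misses some $z_j$, then~\eqref{eq:missing} with $A=\{1,\dots,d\}$ gives $g(S_{B'})\le d+o(1)$. The ratio at $B'$ is then at least $C/2$ for large $R$.

Otherwise $S_B$ misses at most $\lfloor d/2\rfloor$ of the $z_j$. If it misses none, $y=\mathbf1$ gives $g(S_B)\le Cm$. If it misses some, apply~\eqref{eq:missing} to $S_B$ with $A=I\cup\{j^*,d\}$, so that $|A|=|I|+2>d/2$. Being spanning, $S_B$ contains at least $d-|A|$ vectors that are not supported on $A$. It therefore contains at most $B-|I|-(d-|A|)=m+1$ vectors $e_j$ with $j\in A$. For large $R$ this gives $g(S_B)\le4(m+1)\le Cm$. In either case the ratio at $B$ is at least $d/(Cm)$. \qed

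\end{document}
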